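\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\tP}{\widetilde\Psi}
\newcommand{\tS}{\widetilde S}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[An Energy Bound for Multiplicative Functionals]{An Energy Bound for Correlations of Multiplicative Functionals of Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a determinantal point process given by an orthogonal projection, we bound the covariance of the regularized multiplicative functionals of two bounded square-integrable functions by a mutual energy of their increments. This energy is at most four times the majorant in a recent theorem of Bufetov and can be of smaller order. The nondegeneracy and smallness assumptions of that theorem are not needed. If the factors are bounded away from zero and the functionals are normalized in $L_2$, the constant depends only on pointwise bounds. For the sine process, correlations decay quadratically as soon as a bounded $C^1$ function is $O(|x|^{-\alpha})$, with derivative $O(|x|^{-\alpha-1})$, for some $\alpha>1$. For $0<\alpha<1$ we obtain the sharp order $t^{-2\alpha}$ for exponentials of additive functionals.
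\end{abstract}

\maketitle

\section{Introduction and statement of the results}

\subsection{Regularized multiplicative functionals}
Throughout, $E$ is a complete separable metric space with a $\sigma$-finite Borel measure $\mu$, and $\Pi$ is a locally trace-class orthogonal projection of the complex space $L_2(E,\mu)$ onto a subspace $H$. Its kernel is chosen so that $\Pi(x,x)=\int|\Pi(x,y)|^2d\mu(y)$. Functions are identified with multiplication operators. We put $\Pi^\perp=1-\Pi$ and write $T_g$ for $\Pi g\Pi$, usually regarded as an operator on $H$.

Let $\mathbb P_\Pi$ be the determinantal measure of $\Pi$ \cite{Macchi,Soshnikov,ST} and let $\E$ be its expectation. Covariances are bilinear: $\Cov(\xi,\eta)=\E\xi\eta-\E\xi\,\E\eta$. For a bounded, compactly supported Borel function $f$ and a configuration $X$, put
\begin{gather*}
\Psi_{1+f}(X)=\prod_{x\in X}(1+f(x)),\qquad \tP_{1+f}=e^{-\tr T_f}\Psi_{1+f},\\
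\tS_f(X)=\sum_{x\in X}f(x)-\tr T_f .
\end{gather*}
Since $\E\Psi_{1+f}=\det(1+T_f)$, we have
\begin{equation}\label{moment}
\E\,\tP_{1+f}\tP_{1+h}=e^{\tr T_{fh}}\det\nolimits_2(1+T_f+T_h+T_{fh}),
\end{equation}
where $\det_2(1+M)=e^{-\tr M}\det(1+M)$ is the regularized determinant, which is continuous in the Hilbert--Schmidt norm \cite{Simon}.

Let $L_2(\Pi)$ be the $L_2$-space of the measure $\Pi(x,x)d\mu(x)$, with norm $\|f\|_\Pi=\hs{f\Pi}$. The right-hand side of \eqref{moment} is continuous on $L_2(\Pi)\times L_2(\Pi)$. Hence $f\mapsto\tP_{1+f}$ extends continuously to a map $L_2(\Pi)\to L_2(\mathbb P_\Pi)$. Taking $h=\bar f$, and using $\det_2(1+M)\le1$ for self-adjoint $M\ge-1$, we get
\begin{equation}\label{l2}
\E|\tP_{1+f}|^2\le\exp\|f\|_\Pi^2 .
\end{equation}
The additive functional $\tS_f$ extends by continuity in the seminorm
\[
\|f\|_{1/2}^2=\E|\tS_f|^2=\frac12\iint|f(x)-f(y)|^2|\Pi(x,y)|^2d\mu(x)d\mu(y).
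\]

\subsection{A covariance bound in terms of increments}
Set
\begin{gather*}
p(f,h)=\int|f(x)h(x)|\,\Pi(x,x)d\mu(x),\\
q(f,h)=\iint|f(x)||h(y)||\Pi(x,y)|^2d\mu(x)d\mu(y).
\end{gather*}
Bufetov \cite[Theorem 1]{Buf} proved that
\begin{equation}\label{buf}
|\Cov(\tP_{1+f},\tP_{1+h})|\le A(r_1,r_2,r_3)\bigl(p(f,h)+q(f,h)\bigr).
\end{equation}
His assumptions are that $\|f\|_\infty\le r_1$, $\|f\|_\Pi\le r_2$ and $|\E\tP_{1+f}|\ge r_3>0$, that the same holds for $h$, and that $\hs{T_{fh}}$ and $\hs{T_fT_h}$ do not exceed a small number $\delta(r_1,r_2,r_3)$.

Earlier, Poinas, Delyon and Lavancier \cite[Theorem 2.5]{PDL} used negative association to bound the covariance of bounded functionals of two disjoint bounded sets $D_1,D_2\subset\R^d$. Their bound is $q(1_{D_1},1_{D_2})$ times the largest changes of the two functionals under the addition of a particle.

The quantities $p$ and $q$ measure the size of $f$ and $h$. The covariance of $\tS_f$ and $\tS_h$, however, depends only on the increments of these functions. Our main result is a bound of the latter kind for multiplicative functionals. For bounded $f,h\in L_2(\Pi)$, set
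\[
\mathcal E(f,h)=\iint|f(x)-f(y)|\,|h(x)-h(y)|\,|\Pi(x,y)|^2d\mu(x)d\mu(y),
\]
and let $\Lambda_f$ be the operator with kernel
\[
\frac12\int\bigl(|f(x)-f(z)|+|f(y)-f(z)|-|f(x)-f(y)|\bigr)\Pi(x,z)\Pi(z,y)d\mu(z).
\]
We shall see in Section \ref{sec-level} that $\Lambda_f$ is nonnegative and Hilbert--Schmidt. Define the \emph{mutual energy} of $f$ and $h$ by
\[
\D(f,h)=\mathcal E(f,h)+\tr\Lambda_f\Lambda_h .
\]
When its denominator is nonzero, the \emph{correlation ratio} is
\[
\rho(f,h)=\frac{\E\,\tP_{1+f}\tP_{1+h}}{\E\tP_{1+f}\;\E\tP_{1+h}} .
\]

\begin{theorem}\label{main}
For each $r\ge1$ there is a constant $A$, depending on $r$ alone, with the following properties. Let $\Pi$ be a locally trace-class orthogonal projection, and let $f,h\in L_2(\Pi)$ satisfy $|f|\le r$, $|h|\le r$.
\begin{enumerate}
\item[(i)] With no further assumption,
\[
|\Cov(\tP_{1+f},\tP_{1+h})|\le A\exp\bigl(\|f\|_\Pi^2+\|h\|_\Pi^2\bigr)\,\D(f,h).
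\]
\item[(ii)] If $|1+f|\ge1/r$ and $|1+h|\ge1/r$, then
\[
|\Cov(\tP_{1+f},\tP_{1+h})|\le A\,\|\tP_{1+f}\|_{L_2(\mathbb P_\Pi)}\|\tP_{1+h}\|_{L_2(\mathbb P_\Pi)}\,\D(f,h).
\]
\item[(iii)] If $1+T_f$ and $1+T_h$ have inverses of norm at most $r$, then
\[
|\rho(f,h)-1|\le e^{A\D(f,h)}-1 .
\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{compare}
For bounded $f,h\in L_2(\Pi)$ we have
\[
\D(f,h)\le4\bigl(p(f,h)+q(f,h)\bigr),\qquad \D(f,h)\le5\,\|f\|_{1/2}\|h\|_{1/2}.
\]
\end{proposition}

Part (i) therefore contains \eqref{buf}, with the conditions involving $r_3$ and $\delta$ removed. In parts (ii) and (iii) the constant is also independent of $r_2$, so the functionals may involve arbitrarily many particles. Part (iii) strengthens \cite[Proposition 2]{Buf} in the same way.

\begin{remark}
The term $\tr\Lambda_f\Lambda_h$ cannot be omitted. Take $E=\{1,2,3,4\}$ and $\Pi=(1+J)/2$, where $J$ is symmetric, $J_{12}=J_{23}=J_{34}=-J_{41}=2^{-1/2}$, and all entries not determined by these are zero. For $f=-1_{\{1,2\}}$ and $h=-1_{\{1,4\}}$ we have $\mathcal E(f,h)=0$. Each of the two sets is empty with probability $1/8$, and they are never empty together. So $\Cov(\Psi_{1+f},\Psi_{1+h})=-1/64$.
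\end{remark}

If one keeps the majorant of \eqref{buf}, boundedness can be dropped as well and the constant becomes explicit.

\begin{theorem}\label{unbounded}
For every locally trace-class orthogonal projection $\Pi$ and all $f,h\in L_2(\Pi)$,
\[
|\Cov(\tP_{1+f},\tP_{1+h})|\le4\exp\Bigl(\tfrac12\|f\|_\Pi^2+\tfrac12\|h\|_\Pi^2\Bigr)\bigl(p(f,h)+q(f,h)\bigr).
\]
The coefficient $\frac12$ cannot be lowered, whatever constant replaces $4$.
\end{theorem}

Lower bounds for correlations are asked for in \cite[Section 4.2]{Buf}. The next proposition gives one for nonnegative functions with disjoint supports. It shows that for such functions part (iii) has the right order when $\D(f,h)\le1$. For hole probabilities and pointwise nonnegative kernels of operator norm less than one, compare \cite[Proposition 4.3]{PDL}.

\begin{proposition}\label{lower}
If $f,h\in L_2(\Pi)$, $0\le f\le r$, $0\le h\le r$ and $fh=0$, then
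\[
\rho(f,h)\le\exp\Bigl(-\frac{q(f,h)}{(1+r)^2}\Bigr)\le\exp\Bigl(-\frac{\D(f,h)}{4(1+r)^2}\Bigr).
\]
\end{proposition}

\subsection{Stationary processes on the line}
Let $B\subset\R$ be a finite union of bounded intervals, and let $\Pi^B$ be the projection in $L_2(\R)$ with kernel $k(x-y)$, where $k(x)=\frac1{2\pi}\int_Be^{i\lambda x}d\lambda$. The choice $B=[-\pi,\pi]$ gives the sine process. Here the whole mutual energy is controlled by one double integral.

\begin{theorem}\label{stat}
There is a constant $C_B$ such that for $\Pi=\Pi^B$ and all bounded $f,h\in L_2(\R)$,
\[
\D(f,h)\le C_B\mathcal W(f,h),\quad \mathcal W(f,h)=\iint\frac{|f(x)-f(y)||h(x)-h(y)|}{1+(x-y)^2}\,dx\,dy .
\]
\end{theorem}

Write $\br x=(1+x^2)^{1/2}$ and $h_t=h(\cdot-t)$. For $0<\alpha<2$ and $C_0>0$, let $\mathscr K_\alpha(C_0)$ consist of the complex-valued sums $f=f_1+f_2$, with $f_1\in C^1(\R)$ and $f_2$ Borel, such that
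\[
|f_1(x)|+\br x|f_1'(x)|\le C_0\br x^{-\alpha},\qquad |f_2(x)|\le C_0\br x^{-2}.
\]
Define
\[
\kappa_\alpha(t)=\begin{cases}t^{-2\alpha},&0<\alpha<1,\\ t^{-2}\log^2t,&\alpha=1,\\ t^{-2},&1<\alpha<2.\end{cases}
\]

\begin{corollary}\label{rates}
Let $\Pi=\Pi^B$. There is $A=A(B,\alpha,C_0)$ such that for all $f,h\in\mathscr K_\alpha(C_0)$ and $t\ge2$,
\[
|\Cov(e^{\tS_f},e^{\tS_{h_t}})|\le A\kappa_\alpha(t),
\]
and, provided $\alpha>1/2$,
\[
|\Cov(\tP_{1+f},\tP_{1+h_t})|\le A\kappa_\alpha(t).
\]
For the sine process and $\alpha\ne1$ both bounds are sharp: for suitable $f,h$ in the class, the left-hand side is at least $c\,\kappa_\alpha(t)$ for all large $t$, with $c>0$.
\end{corollary}

Quadratic decay for the sine process is proved in \cite[Corollary 2]{Buf} when $f_1=0$ and the expectations do not vanish. For $f=h=\br x^{-\alpha}$, the majorant in \eqref{buf} is of order $t^{-\alpha}$ if $1<\alpha<2$, of order $t^{1-2\alpha}$ if $1/2<\alpha<1$, and infinite if $\alpha\le1/2$. The corresponding orders in Corollary \ref{rates} are $t^{-2}$, $t^{-2\alpha}$ and, for exponentials, again $t^{-2\alpha}$.

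For the sine process, an exact formula for $\E e^{\tS_f}$ is given in \cite{Buf2} for $f$ of Sobolev regularity $1/2$ with bounded Hilbert transform. The decay of correlation functions of the $\mathrm{Sine}_\beta$ processes is studied in \cite{DM,Assiotis}.

\subsection{Plan of the proof of Theorem \ref{main}}\label{sec-plan}
We begin by passing to finite dimension.

\begin{lemma}\label{reduce}
It is enough to prove the inequalities of Theorems \ref{main} and \ref{unbounded} and of Proposition \ref{lower} for $\Pi$ of finite rank and bounded $f,h$.
\end{lemma}

Suppose then that $\dim H=n<\infty$ and $|f|,|h|\le r$. The letter $C$ denotes constants depending only on $r$, and $\D=\D(f,h)$. Now $\E\Psi_g=\det T_g$, and
\begin{equation}\label{defect}
\Cov(\Psi_{1+f},\Psi_{1+h})=\det(T_{1+f}T_{1+h}+\Delta)-\det(T_{1+f}T_{1+h}),
\end{equation}
where $\Delta=\Pi f\Pi^\perp h\Pi$. This identity is also the starting point of \cite{Buf}, and an analogous one underlies Basor's localization theorem for Toeplitz determinants \cite{Basor}.

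Choose orthonormal bases $(\xi_j)$, $(\eta_j)$ of $H$ with $T_{1+f}\xi_j=s_j\eta_j$ and $0\le s_1\le\dots\le s_n$. Put $\theta=1/(2r)$, $m_j=\max(s_j,\theta)$, and
\[
N_f=\prod_jm_j,\qquad R_f=\sum_j\frac{s_j}{m_j^2}\,\xi_j\eta_j^*,\qquad X_f=\frac{\adj T_{1+f}}{N_f},
\]
where $\adj$ is the adjugate. Thus $R_f$ is a truncated inverse of $T_{1+f}$. Define $N_h,R_h,X_h$ likewise.

\begin{lemma}\label{trace1}
We have $\hs\Delta^2\le C\D$ and $|\tr R_hR_f\Delta|\le C\D$.
\end{lemma}

Call $f$ \emph{admissible} if $|1+f|\ge1/r$ everywhere, or if $\|T_{1+f}^{-1}\|\le r$. In the first case $T_{1+f}$ may be singular.

\begin{lemma}\label{trace2}
If $f$ and $h$ are admissible, then $|\tr X_hX_f\Delta|\le C\D$.
\end{lemma}

These two lemmas are the core of the paper. The difficulty is that the traces are linear in $\Delta$ but must be bounded by a quantity that is quadratic in commutators. We decompose $f$ and $h$ into level sets and write each trace as a pairing of two small Hilbert--Schmidt operators. Together with Cauchy's estimates, the lemmas give the following.

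\begin{proposition}\label{finite}
If $\Pi$ has finite rank, $|f|,|h|\le r$, and $f,h$ are admissible, then
\[
|\Cov(\Psi_{1+f},\Psi_{1+h})|\le N_fN_h\bigl(e^{C\D}-1\bigr).
\]
\end{proposition}

Parts (ii) and (iii) of Theorem \ref{main} follow quickly. For part (i) we write $\Psi_{1+f}$ as an average of multiplicative functionals whose factors stay away from zero.

Section \ref{sec-level} contains the proofs of Proposition \ref{compare} and Lemma \ref{reduce}. Lemmas \ref{trace1} and \ref{trace2} are proved in Section \ref{sec-trace}, and Theorem \ref{main} in Section \ref{sec-main}. Section \ref{sec-stat} treats stationary processes. Section \ref{sec-det} collects estimates for adjugates and block determinants, including the proofs of Theorem \ref{unbounded} and Proposition \ref{lower}.

\section{Level sets and proofs of Proposition \ref{compare} and Lemma \ref{reduce}}\label{sec-level}

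\subsection{Decomposition of the mutual energy}
Let $f,h\in L_2(\Pi)$ be bounded by $r$. For $\omega=(\varphi,s)\in[0,2\pi)\times(0,r)$, let $a_\omega$ be the indicator of the set $\{\re(e^{-i\varphi}f)>s\}$. Let $b_\omega$ be the corresponding indicator for $h$. The operators $a_\omega\Pi$ and $b_\omega\Pi$ are Hilbert--Schmidt. The measure $d\nu=\frac12d\varphi\,ds$ has mass $\pi r$. Integrating first in $s$, we get Crofton's formulas
\begin{equation}\label{crofton}
\begin{gathered}
\int a_\omega\,d\nu=|f|,\qquad \frac4\pi\int e^{i\varphi}a_\omega\,d\nu=f,\\
\int|a_\omega(x)-a_\omega(y)|\,d\nu=|f(x)-f(y)|.
\end{gathered}
\end{equation}
In particular, for a Hilbert--Schmidt operator $M$,
\begin{equation}\label{kernel}
\int\hs{[a_\omega,M]}^2d\nu=\iint|f(x)-f(y)||M(x,y)|^2d\mu(x)d\mu(y).
\end{equation}
For an indicator $a$, the product $2(a(x)-a(z))(a(y)-a(z))$ equals $|a(x)-a(z)|+|a(y)-a(z)|-|a(x)-a(y)|$. Hence $\Lambda_f=\int[a_\omega,\Pi]^*[a_\omega,\Pi]\,d\nu\ge0$, and
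\begin{equation}\label{dlevel}
\begin{gathered}
\D(f,h)=\iint d(a_\omega,b_{\omega'})\,d\nu\,d\nu,\\
d(a,b)=\hs{[a,[b,\Pi]]}^2+\hs{[a,\Pi][b,\Pi]}^2 .
\end{gathered}
\end{equation}
The two terms of $d$ integrate to $\mathcal E(f,h)$ and $\tr\Lambda_f\Lambda_h$, respectively. Both are symmetric in $a$ and $b$.

\subsection{Proof of Proposition \ref{compare}}
For bounded functions $u,v$ we have $[u,\Pi]=\Pi^\perp u\Pi-\Pi u\Pi^\perp$, whence
\begin{equation}\label{product}
[u,\Pi][v,\Pi]=\Pi(u\Pi v)\Pi-\Pi^\perp(u\Pi v)\Pi^\perp-\Pi uv\Pi .
\end{equation}
For indicators $a,b$ this gives $\hs{[a,\Pi][b,\Pi]}\le q(a,b)^{1/2}+p(a,b)^{1/2}$. The bound $|a(x)-a(y)|\le a(x)+a(y)$, and the same bound for $b$, give $\hs{[a,[b,\Pi]]}^2\le2p(a,b)+2q(a,b)$. Therefore
\begin{equation}\label{dpq}
d(a,b)\le4\bigl(p(a,b)+q(a,b)\bigr).
\end{equation}
Integrating with the help of \eqref{crofton} proves the first inequality.

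If $ab=0$, then \eqref{product} gives
\[
\hs{[a,\Pi][b,\Pi]}^2\le\hs{a\Pi b}^2=\tfrac12\hs{[a,[b,\Pi]]}^2 .
\]
The inequality between the outer terms is unchanged when $b$ is replaced by $1-b$, so it also holds for nested sets. Any two level sets of a real function are nested or disjoint. Hence $\hs{\Lambda_f}^2\le\frac12\mathcal E(f,f)=\|f\|_{1/2}^2$ for real $f$.

For complex $f$ we have $\Lambda_f=\frac12\int_0^\pi\Lambda_{\re(e^{-i\varphi}f)}d\varphi$, so $\hs{\Lambda_f}\le\frac\pi2\|f\|_{1/2}$. The Cauchy--Schwarz inequality now gives $\D(f,h)\le(2+\pi^2/4)\|f\|_{1/2}\|h\|_{1/2}$. $\blacksquare$

\subsection{Proof of Lemma \ref{reduce}}
First replace $f,h$ by $f1_{D_n},h1_{D_n}$. Here the $D_n$ are increasing, relatively compact Borel sets on which $f,h$ are bounded, and they exhaust $E$ up to a null set. Then replace $\Pi$ by finite-rank projections increasing to $\Pi$.

At each step $T_f$ and $T_h$ converge in the Hilbert--Schmidt norm, and $T_{fh}$, $T_{|f|^2}$, $T_{|h|^2}$ converge in the trace norm. By \eqref{moment}, the first and second moments in our statements converge. So do $p$, $q$, $\|f\|_\Pi$ and $\|h\|_\Pi$. The pointwise hypotheses are preserved. The hypothesis of Theorem \ref{main}(iii) eventually holds with $2r$ in place of $r$.

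It remains to check that $\D$ converges when $f,h$ are bounded. For fixed level sets, the operators $a\Pi$, $b\Pi$, $ab\Pi$ converge in the Hilbert--Schmidt norm, and so $d(a,b)$ converges. In the first step \eqref{dpq} provides an integrable majorant. In the second step $d(a,b)$ is uniformly bounded, because the supports lie in a fixed compact set. Dominated convergence in \eqref{dlevel} completes the proof. $\blacksquare$

\section{Estimating traces by commutators and proofs of Lemmas \ref{trace1} and \ref{trace2}}\label{sec-trace}

\subsection{Almost commuting operators}
We work in the setting of Section \ref{sec-plan}. Put $J=2\Pi-1$, and for a bounded function $u$ put
\[
u^\circ=\tfrac12(u-JuJ)=[u,\Pi]J=-J[u,\Pi],\qquad u^\bullet=u-u^\circ .
\]
The operator $u^\circ$ anticommutes with $J$. The operator $u^\bullet$ commutes with $\Pi$ and restricts to $T_u$ on $H$. Direct computation gives
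\begin{equation}\label{circ}
u^\circ v^\circ=-[u,\Pi][v,\Pi],\qquad [u,v^\circ]=[u,[v,\Pi]]J+2[v,\Pi][u,\Pi].
\end{equation}

Fix a level set $a$ of $f$ and a level set $b$ of $h$. Define $\varepsilon=\varepsilon(a,b)\ge0$ by
\[
\varepsilon^2=d(a,b)+\int d(a_\omega,b)\,d\nu+\int d(a,b_\omega)\,d\nu+\D .
\]
Since $\nu$ has mass $\pi r$,
\begin{equation}\label{eps}
\int\varepsilon(a_\omega,b)^2d\nu\le C\varepsilon^2,\qquad \iint\varepsilon(a_\omega,b_{\omega'})^2d\nu\,d\nu\le C\D\le C\varepsilon^2 .
\end{equation}
Write $M\approx M'$ if $\hs{M-M'}\le C\varepsilon$. Say that $M$ and $M'$ \emph{almost commute} if $[M,M']\approx0$. All operators below have norm at most $C$, so these relations may be multiplied by them. Only a fixed finite number of such steps is made, and all constants are uniform in $a$ and $b$.

Let $\mathscr U=\{a,f,\bar f\}$ and $\mathscr V=\{b,h,\bar h\}$. By \eqref{crofton} and the Cauchy--Schwarz inequality for $\nu$, for $u\in\mathscr U$ and $v\in\mathscr V$ we have
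\[
[u,[v,\Pi]]\approx0,\qquad [u,\Pi][v,\Pi]\approx0,\qquad [v,\Pi][u,\Pi]\approx0 .
\]
By \eqref{circ}, therefore,
\begin{equation}\label{basic}
u^\circ v^\circ\approx0,\qquad v^\circ u^\circ\approx0,\qquad [u,v^\circ]\approx0,\qquad [u^\circ,v]\approx0 .
\end{equation}

Call an operator $W$ \emph{remote from $f$} if
\[
[u,W]\approx0,\qquad u^\circ W\approx0,\qquad Wu^\circ\approx0\qquad\text{for all }u\in\mathscr U .
\]
Call an operator $F$ \emph{adapted to $f$} if it almost commutes with every $v\in\mathscr V$ and with every $W$ remote from $f$. The constant in the last relation may depend on the constants for $W$. The same notions for $h$ are obtained by exchanging $\mathscr U$ and $\mathscr V$. By \eqref{basic}, each $v^\circ$ is remote from $f$, and each $u^\circ$ is remote from $h$.

\begin{lemma}\label{closure}
Let $W$ be remote from $f$.
\begin{enumerate}
\item[(a)] The operators $W^*$, $JW$ and $aW$ are remote from $f$. So is $WM$, if $M$ almost commutes with $u$ and $u^\circ$ for all $u\in\mathscr U$.
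\item[(b)] If $F$ is adapted to $f$, and $P=a$ or $P=JaJ$, then $[P,WF]\approx0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For $W^*$, note that $\mathscr U$ is closed under conjugation. For $JW$, use $u^\circ J=-Ju^\circ$ and $[u,J]=-2Ju^\circ$. For $aW$, use $[u,a]=0$ and $u^\circ aW\approx u^\circ Wa\approx0$. For $WM$, use the Leibniz rule and $WMu^\circ\approx Wu^\circ M\approx0$. This proves (a).

By (a), $PW$ is remote from $f$. Also $[P,W]\approx0$, because $JaJ=a-2a^\circ$. Hence $PWF\approx FPW\approx FWP\approx WFP$. $\blacksquare$

\begin{lemma}\label{pairing}
Let $F$ be adapted to $f$ and $G$ adapted to $h$, and suppose that both commute with $\Pi$. Then $Y=\Pi GF$ satisfies
\[
\bigl|\tr Y[T_a,T_b]\bigr|+\bigl|\tr Y\,\Pi a\Pi^\perp b\Pi\bigr|\le C\varepsilon^2 .
\]
If $F$ and $G$ are adapted for every pair $(a,b)$, then $|\tr Y\Delta|\le C\D$.
\end{lemma}

\noindent\emph{Proof.} We first show that
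\begin{equation}\label{double}
[P,[b,Y]]\approx0\qquad\text{for }P=a\text{ and for }P=JaJ .
\end{equation}
Let $u\in\mathscr U$. Both $b$ and $G$ almost commute with $u$ and $u^\circ$, and hence so does $[b,G]$. The operator $u^\circ$ is remote from $h$, so Lemma \ref{closure}(b), with $f$ and $h$ exchanged, gives $[b,u^\circ G]\approx0$. Consequently $u^\circ[b,G]\approx0$, and $[b,G]$ is remote from $f$. By Lemma \ref{closure}(a), the operator
\[
W=[b,\Pi G]=-Jb^\circ G+\tfrac12(1+J)[b,G]
\]
is also remote from $f$. Since $[b,F]\approx0$, we have $[b,Y]\approx WF$. Now \eqref{double} follows from Lemma \ref{closure}(b).

Next we use the fact that a commutator with a projection $P$ anticommutes with $2P-1$; compare the calculus of pairs of projections in \cite{ASS}. Consider the two cases
\[
P=a,\quad Z=[a,[b,\Pi]]=[b,[a,\Pi]];\qquad\qquad P=JaJ,\quad Z=[JaJ,b].
\]
In both cases $Z$ anticommutes with $J_1=2P-1$ and with $J_2=2b-1$. By \eqref{basic}, $Z\approx0$ and $[P,b]\approx0$. For an operator $M$ of finite rank, $J_1[P,M]=\frac12(M-J_1MJ_1)$, and so $\tr MZ=\tr J_1[P,M]Z$. The same holds with $J_2$ and $b$. Therefore
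\[
\tr YZ=\tr J_1\bigl[P,J_2[b,Y]\bigr]Z .
\]
By \eqref{double}, $[P,J_2[b,Y]]=2[P,b][b,Y]+J_2[P,[b,Y]]\approx0$. Thus $|\tr YZ|\le C\varepsilon^2$ in both cases.

The first assertion now follows from $Y=\Pi Y\Pi$ and the identities
\[
\Pi[JaJ,b]\Pi=2[T_a,T_b],\qquad 2\,\Pi a\Pi^\perp b\Pi=\Pi[a,[b,\Pi]]\Pi-[T_a,T_b].
\]
For the second, \eqref{crofton} gives
\[
\Delta=\frac{16}{\pi^2}\iint e^{i(\varphi+\varphi')}\,\Pi a_\omega\Pi^\perp b_{\omega'}\Pi\;d\nu\,d\nu ,
\]
and it remains to apply \eqref{eps}. $\blacksquare$

\subsection{Proof of Lemma \ref{trace1}}
By \eqref{product}, $\Delta=-\Pi[f,\Pi][h,\Pi]\Pi$. Thus $\hs\Delta^2\le C\D$ by \eqref{crofton}, \eqref{dlevel} and the Cauchy--Schwarz inequality.

We recall a theorem of Kittaneh \cite{Kittaneh}: if $M$ is a bounded normal operator, $\psi$ is a Lipschitz function and $W$ is bounded, then
\[
\hs{[W,\psi(M)]}\le\operatorname{Lip}(\psi)\,\hs{[W,M]}.
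\]
Put $g=1+f$, $\psi(\lambda)=1/\max(\lambda,\theta^2)$, and
\[
F_0=\psi\bigl((g^\bullet)^*g^\bullet\bigr)(g^\bullet)^* .
\]
The operator $F_0$ commutes with $\Pi$ and restricts to $R_f$ on $H$. By Kittaneh's inequality, it almost commutes with every operator that almost commutes with $g^\bullet=1+f-f^\circ$ and with its adjoint. The elements of $\mathscr V$ have this property by \eqref{basic}, and the operators remote from $f$ have it by definition.

Hence $F_0$ is adapted to $f$ for every pair $(a,b)$. Define $G_0$ in the same way from $h$, and apply Lemma \ref{pairing}. $\blacksquare$

\subsection{Proof of Lemma \ref{trace2}}
Put $t_j=s_j/m_j\in[0,1]$ and $c=\prod_jt_j$. Expanding the adjugate in the singular bases, we find a number $\gamma$ of modulus one such that
\begin{equation}\label{split}
X_f=\gamma(cR_f+V),\qquad V=\sum_j\frac{1-t_j^2}{m_j}\Bigl(\prod_{i\ne j}t_i\Bigr)\xi_j\eta_j^* .
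\end{equation}
For independent events with probabilities $1-t_j^2$, the chance that exactly one occurs is
\begin{equation}\label{one}
\sum_j(1-t_j^2)\prod_{i\ne j}t_i^2\le1 .
\end{equation}
It follows that $\hs V\le1/\theta$.

Extend $V$ by zero to $H^\perp$. We show that $V$ is adapted to $f$ for every pair $(a,b)$. Then $\gamma(cF_0+V)$ is adapted to $f$, commutes with $\Pi$, and restricts to $X_f$ on $H$. The same argument applies to $h$, so Lemma \ref{pairing} will finish the proof. If $\|T_{1+f}^{-1}\|\le r$, then $V=0$. We may therefore assume that $|g|=|1+f|\ge2\theta$.

\emph{Commutation with remote operators.} Let $Q_1$ and $Q_2$ be the projections onto the spans of the $\xi_j$, respectively the $\eta_j$, with $s_j<\theta$. Then $V=Q_1VQ_2$. Let $W$ be remote from $f$. Since $gQ_1=Q_2T_gQ_1+f^\circ Q_1$,
\[
gWQ_1\approx WgQ_1\approx WQ_2T_gQ_1 .
\]
As $\|T_gQ_1\|\le\theta$, we obtain
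\[
2\theta\hs{WQ_1}\le\theta\hs{WQ_2}+C\varepsilon .
\]
Using $\bar g$ instead of $g$ gives the same inequality with $Q_1$ and $Q_2$ exchanged. Adding the two, we get $WQ_1\approx0$ and $WQ_2\approx0$. The same holds for $W^*$. Hence
\begin{equation}\label{kill}
WV\approx0,\qquad VW\approx0 .
\end{equation}

\emph{Commutation with $v\in\mathscr V$.} By \eqref{kill} with $W=v^\circ$, we have $[v,V]\approx[v^\bullet,V]=[T_v,V]$. Also
\[
[T_v,T_g]=\Pi[v^\bullet,g^\bullet]\approx0,\qquad [T_v,R_f]=\Pi[v^\bullet,F_0]\approx0 .
\]
Apply Lemma \ref{pairing} with $F=F_0$ and $G=1$ to the pair $(a_\omega,b_{\omega'})$. This gives
\[
\bigl|\tr R_f[T_{a_\omega},T_{b_{\omega'}}]\bigr|\le C\varepsilon(a_\omega,b_{\omega'})^2 .
\]
Integrate over $\omega$, and also over $\omega'$ if $v=h$ or $v=\bar h$. By \eqref{crofton} and \eqref{eps}, we get $|\tr R_f[T_v,T_g]|\le C\varepsilon^2$.

Lemma \ref{adjugate} of Section \ref{sec-det} now yields $\hs{[T_v,X_f]}\le C(\varepsilon+\varepsilon^2)$. By \eqref{split} and the bound $\hs V\le1/\theta$,
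\[
\hs{[T_v,V]}\le C\min(\varepsilon+\varepsilon^2,1)\le C\varepsilon .
\]
Thus $V$ is adapted to $f$. $\blacksquare$

\section{Proofs of Proposition \ref{finite} and Theorem \ref{main}}\label{sec-main}

\subsection{Proof of Proposition \ref{finite}}
Consider the polynomial
\[
\Phi(z)=\frac{\det(T_{1+f}T_{1+h}+z\Delta)}{N_fN_h}.
\]
By \eqref{defect}, we must estimate $\Phi(1)-\Phi(0)$. We have $|\Phi(0)|\le1$. Moreover, $\Phi'(0)=\tr X_hX_f\Delta$, so $|\Phi'(0)|\le C\D$ by Lemma \ref{trace2}.

Let $U_f=\sum_jm_j\eta_j\xi_j^*$, and define $U_h$ likewise. The operators $K_f=U_f^{-1}T_{1+f}$ and $K_h=T_{1+h}U_h^{-1}$ are nonnegative contractions. They satisfy $K_fU_f^{-1}=R_f$ and $U_h^{-1}K_h=R_h$. We have $|\Phi(z)|=|\det M|$, where $M=K_fK_h+zU_f^{-1}\Delta U_h^{-1}$, and
\[
\hs M^2\le n+2\re\bigl(z\tr R_hR_f\Delta\bigr)+\theta^{-4}|z|^2\hs\Delta^2 .
\]
The inequality $s\le e^{(s^2-1)/2}$, applied to the singular values of $M$, gives $|\det M|\le\exp\frac12(\hs M^2-n)$. By Lemma \ref{trace1}, there is $C_1=C_1(r)$ such that
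\[
|\Phi(z)|\le\exp\bigl(C_1\D(|z|+|z|^2)\bigr).
\]

If $\D=0$, then $\Delta=0$ and there is nothing to prove. If $0<\D\le1/4$, then $|\Phi|\le e^{2C_1}$ on the circle $|z|=\D^{-1/2}$. Cauchy's estimates give
\[
|\Phi(1)-\Phi(0)-\Phi'(0)|\le e^{2C_1}\sum_{j\ge2}\D^{j/2}\le2e^{2C_1}\D ,
\]
so $|\Phi(1)-\Phi(0)|\le C\D$. If $\D>1/4$, then $|\Phi(1)-\Phi(0)|\le e^{2C_1\D}+1$, which is at most $e^{C\D}-1$ for large enough $C$. $\blacksquare$

\subsection{Proof of parts (ii) and (iii)}
By Lemma \ref{reduce} we may assume that $\Pi$ has finite rank. In these two parts the normalizing factors of $\tP$ cancel. Under the hypothesis of (iii), $N_f=|\E\Psi_{1+f}|$ and $N_h=|\E\Psi_{1+h}|$, so (iii) is Proposition \ref{finite}.

Under the hypothesis of (ii), with $g=1+f$, we have $T_g^*T_g\le T_{|g|^2}$ and $\theta^2\le T_{|g|^2}$. By the minimax principle, $m_j^2$ is at most the $j$th smallest eigenvalue of $T_{|g|^2}$. Hence $N_f^2\le\det T_{|g|^2}=\E|\Psi_g|^2$, and similarly for $h$.

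The covariance is also at most the product of the two $L_2$-norms. Part (ii) thus follows from Proposition \ref{finite} and the inequality
\begin{equation}\label{log2}
\min(e^x-1,1)\le x/\log2,\qquad x\ge0 .
\end{equation}

\subsection{Proof of part (i)}
We again assume finite rank, and we push the values of $1+f$ away from zero by projecting from a random point. Averaging over the centre of a projection is a familiar device in the theory of harmonic maps \cite{HL}. The projection used here is holomorphic in the phase of the centre, and so it preserves products on average.

Let $w$ be uniformly distributed in the annulus $1/4\le|w|\le1/2$, and write $\mathbf M$ for the mean over $w$. Define
\[
\phi_w(\zeta)=\bar w\,\frac{\zeta+w}{\bar\zeta+\bar w}\quad\text{if }|\zeta|<|w|,\qquad \phi_w(\zeta)=\zeta\quad\text{otherwise}.
\]
Then $|\phi_w(\zeta)|=\max(|\zeta|,|w|)$. Put $1+f_w=\phi_w(1+f)$. We need three properties of $f_w$.

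\emph{The mean.} Write $w=\tau z$ with $|z|=1$. For $|\zeta|<\tau$ we have $\phi_w(\zeta)=(\zeta+\tau z)/(1+z\bar\zeta/\tau)$. This expression is holomorphic in the closed disc $|z|\le1$ and equals $\zeta$ at $z=0$. The mean value theorem, applied to the finite product over a configuration, gives
\begin{equation}\label{mean}
\mathbf M\,\Psi_{1+f_w}=\Psi_{1+f}.
\end{equation}

\emph{The norm.} Where $f_w\ne f$, we have $|f|\ge1/2\ge|w|$. Hence $|1+f_w|^2\le1+2\re f+2|f|^2$ everywhere. Since $\det T\le e^{\tr(T-1)}$ for $T\ge0$,
\begin{equation}\label{norm}
\bigl|e^{-\tr T_f}\bigr|\,\|\Psi_{1+f_w}\|_{L_2(\mathbb P_\Pi)}\le\exp\|f\|_\Pi^2 .
\end{equation}

\emph{The energy.} The map $\phi_w$ is locally Lipschitz away from $\zeta=-w$, and its derivative has norm at most $1+|\zeta+w|^{-1}$. For every $\zeta$, we have $\mathbf M|\zeta+w|^{-1}\le16/3$. A given segment misses $-w$ almost surely. Integrating along segments, we obtain
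\begin{equation}\label{lip}
\mathbf M|f_w(x)-f_w(y)|\le7|f(x)-f(y)|.
\end{equation}
By the second identity in \eqref{circ}, the quantity
\[
d^*(a,b)=\hs{[a,[b,\Pi]]}^2+\hs{[a,b^\circ]}^2
\]
satisfies $d/2\le d^*\le8d$. By \eqref{kernel}, its integral over all pairs of level sets equals
\[
\iint|f(x)-f(y)|\int\Bigl(\bigl|[b_\omega,\Pi](x,y)\bigr|^2+|b_\omega^\circ(x,y)|^2\Bigr)d\nu\;d\mu(x)d\mu(y).
\]
This is an integral of $|f(x)-f(y)|$ against a nonnegative weight that does not depend on $f$. So \eqref{lip} implies
\begin{equation}\label{energy}
\mathbf M\,\D(f_w,h)\le112\,\D(f,h).
\end{equation}

Now let $w,w'$ be independent. By \eqref{mean}, $\Cov(\Psi_{1+f},\Psi_{1+h})$ is the mean of $\Cov(\Psi_{1+f_w},\Psi_{1+h_{w'}})$. The functions $f_w$ and $h_{w'}$ satisfy the hypotheses of (ii) with $\max(r,4)$ in place of $r$. Apply (ii), then \eqref{norm}, and then \eqref{energy} in each argument of the symmetric function $\D$. This proves (i) and completes the proof of Theorem \ref{main}. $\blacksquare$

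\section{Stationary processes: proofs of Theorem \ref{stat} and Corollary \ref{rates}}\label{sec-stat}

In this section $\Pi=\Pi^B$, and constants may depend on $B$, $\alpha$ and $C_0$.

\subsection{Proof of Theorem \ref{stat}}
The function $xk(x)$ is a finite sum of exponentials. Hence $xk(x)$ and $(x+i)k(\pm x)$ are Fourier transforms of finite measures. In particular, $|k(x)|^2\le C/(1+x^2)$.

By \eqref{crofton} and \eqref{dlevel}, it suffices to prove $d(a,b)\le C\mathcal W(a,b)$ for indicators $a,b$ of sets of finite measure. Put $Z=[a,[b,\Pi]]$. The bound on $k$ gives $\hs Z^2\le C\mathcal W(a,b)$.

Write $D_a=[a,\Pi]$ and $D_b=[b,\Pi]$. Commuting the identity $\Pi^2=\Pi$ with $b$ and then with $a$, we find
\[
D_aD_b+D_bD_a=\Pi^\perp Z\Pi^\perp-\Pi Z\Pi .
\]
The squared Hilbert--Schmidt norm of the left-hand side is $2\hs{D_aD_b}^2+2\tr(D_aD_b)^2$. Therefore
\[
\hs{D_aD_b}^2\le\tfrac12\hs Z^2+\bigl|\tr D_aD_bD_aD_b\bigr| .
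\]

Let $E_1,E_2,E_3,E_4$ be the sets on which $(a,b)$ equals $(1,1)$, $(1,0)$, $(0,0)$, $(0,1)$, and regard them as the vertices of a square. The blocks $\Pi_{jl}=1_{E_j}\Pi1_{E_l}$ with $j\ne l$ are Hilbert--Schmidt, since only $E_3$ has infinite measure. Expanded in blocks, the last trace is a signed sum over sixteen closed walks of length four. The first and third steps of each walk change $a$, and the second and fourth change $b$.

If one step runs along a diagonal of the square, then by parity so does the opposite step. The corresponding term is at most $\hs Z^2$ in absolute value, because $\Pi_{13}$ and $\Pi_{24}$ are blocks of $Z$ up to sign. The remaining four walks go round the square. Each contributes $\pm I$ or $\pm\bar I$, where, with $x_{jl}=x_j-x_l$,
\[
I=\int_{E_1\times E_2\times E_3\times E_4}k(x_{12})k(x_{23})k(x_{34})k(x_{41})\,dx .
\]

To estimate $I$, we use a shifted form of Pl\"ucker's identity:
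\[
(x_{13}+i)(x_{24}+i)=x_{12}x_{34}+(x_{14}+i)(x_{23}+i).
\]
It gives $I=I_1+I_2$, where
\begin{align*}
I_1&=\int\{x_{12}k(x_{12})\}\{x_{34}k(x_{34})\}\frac{k(x_{23})k(x_{41})}{(x_{13}+i)(x_{24}+i)}\,dx,\\
I_2&=\int\{(x_{14}+i)k(x_{41})\}\{(x_{23}+i)k(x_{23})\}\frac{k(x_{12})k(x_{34})}{(x_{13}+i)(x_{24}+i)}\,dx .
\end{align*}
Write each factor in braces as the Fourier transform of a finite measure. For fixed frequencies these factors become products of unimodular functions of the individual variables.

The remaining four kernels form a cycle, namely $1,3,2,4$ in $I_1$ and $1,3,4,2$ in $I_2$. They are square integrable on the relevant products of sets, so the integral over $x$ converges absolutely and is the trace of a product of four operators. Two of these operators are contractions, being blocks of $\Pi$ or of its transpose. The other two have kernels of modulus $(1+x_{13}^2)^{-1/2}$ on $E_1\times E_3$ and $(1+x_{24}^2)^{-1/2}$ on $E_2\times E_4$. Each of these two has squared Hilbert--Schmidt norm at most $\mathcal W(a,b)$. Hence $|I|\le C\mathcal W(a,b)$. $\blacksquare$

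\subsection{The upper bounds in Corollary \ref{rates}}
\begin{lemma}\label{west}
If $f,h\in\mathscr K_\alpha(C_0)$ and $t\ge2$, then $\mathcal W(f,h_t)\le C\kappa_\alpha(t)$.
\end{lemma}

\noindent\emph{Proof.} Put $\ell_R(s)=R^{-\alpha}\min(1,s/R)+R^{-2}$ for $R\ge1$, and note that $\ell_R\le2R^{-\alpha}$. Let $s=|x-y|$ and $|x|\le|y|$. Then
\begin{equation}\label{incr}
|f(x)-f(y)|\le C\ell_{\br x}(s).
\end{equation}
Indeed, we use the bound on $f_1'$ if $s\le\br x/2$, and the bound on $f_1$ otherwise.

By symmetry, it suffices to integrate over $|x|\le|y|$. There are three cases.
\begin{itemize}
\item If $\br{y-t}\ge\br{x-t}/2$, the integrand of $\mathcal W(f,h_t)$ is at most $C\ell_{\br x}(s)\ell_{\br{x-t}}(s)/(1+s^2)$.
\item If this fails but $\br y\le2\br x$, the same bound holds with $y$ in place of $x$.
\item Otherwise $s>\br x$ and $s>\br{y-t}$. Then $t\le3s$, and so $s^2\ge c\,(t+|x|)(t+|y-t|)$.
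\end{itemize}
Consequently $\mathcal W(f,h_t)\le C(\mathcal I^2+\mathcal J)$, where
\[
\mathcal I=\int_\R\frac{\br x^{-\alpha}}{t+|x|}\,dx,\qquad \mathcal J=\int_\R\int_0^\infty\frac{\ell_{\br x}(s)\ell_{\br{x-t}}(s)}{1+s^2}\,ds\,dx .
\]
The square $\mathcal I^2$ is of order $\kappa_\alpha(t)$.

In $\mathcal J$ we may restrict to $x\le t/2$. There $R=\br x\le R'=\br{x-t}$, and $R'$ is comparable to $t+|x|$. We have
\begin{gather*}
\int_0^\infty\min\Bigl(1,\frac sR\Bigr)\min\Bigl(1,\frac s{R'}\Bigr)\frac{ds}{s^2}=\frac{2+\log(R'/R)}{R'},\\
\int_0^\infty\min\Bigl(1,\frac s{R'}\Bigr)\frac{ds}{1+s^2}\le\frac{2+\log R'}{R'} .
\end{gather*}
Since $\alpha<2$, the inner integral in $\mathcal J$ is therefore at most
\[
CR^{-\alpha}(R')^{-\alpha-1}\bigl(1+\log(R'/R)\bigr)+CR^{-\alpha}(R')^{-2}.
\]
The first term integrates to $O(t^{-2\alpha})$, $O(t^{-2}\log^2t)$ or $O(t^{-\alpha-1}\log t)$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The second integrates to $O(\mathcal I/t)=O(\mathcal I^2)$. $\blacksquare$

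\smallskip
If $\alpha>1/2$, the class $\mathscr K_\alpha(C_0)$ is bounded in $L_2(\R)\cap L_\infty(\R)$. The bound for $\tP$ then follows from Theorem \ref{main}(i), Theorem \ref{stat} and Lemma \ref{west}.

For exponentials we need a moment bound. Let $u$ be real, bounded and compactly supported. By Jensen's inequality $\E e^{-\tS_u}\ge1$, and hence
\begin{multline}\label{expmom}
\E e^{\tS_u}\le\E e^{\tS_u}\,\E e^{-\tS_u}=\det\bigl(1-\Pi e^u\Pi^\perp e^{-u}\Pi\bigr)\\
\le\exp\bigl(\hs{\Pi^\perp e^u\Pi}\hs{\Pi^\perp e^{-u}\Pi}\bigr)\le\exp\bigl(e^{2\|u\|_\infty}\|u\|_{1/2}^2\bigr).
\end{multline}
Take a smooth, compactly supported $\chi$ equal to $1$ near $0$, and put $f^{(n)}=f\chi(\cdot/n)$. These functions lie in a fixed class $\mathscr K_\alpha(C)$. The majorant $\ell_{\br x}(s)^2/(1+s^2)$ provided by \eqref{incr} is integrable in $(x,s)$. So $\|f^{(n)}\|_{1/2}\le C$ and $\|f-f^{(n)}\|_{1/2}\to0$. By \eqref{expmom}, the variables $\exp\tS_{f^{(n)}}$ are uniformly bounded in $L_4(\mathbb P_\Pi)$. They therefore converge to $\exp\tS_f$ in $L_2(\mathbb P_\Pi)$. The same holds for $h$.

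Finally, $\exp\tS_{f^{(n)}}$ is a constant multiple of $\Psi_{\exp f^{(n)}}$, and the increments of $\exp f^{(n)}$ are at most $C$ times those of $f^{(n)}$. Theorem \ref{main}(ii), Theorem \ref{stat} and Lemma \ref{west} give the required bound uniformly in $n$, and we let $n\to\infty$.

\subsection{Sharpness for the sine process}
Suppose first that $\alpha>1$. Let $f=h\ge0$ be bounded, compactly supported and not zero almost everywhere. For large $t$ the supports of $f$ and $f_t$ are disjoint. With $\hat f(\lambda)=\int e^{-i\lambda x}f(x)dx$, we have
\[
q(f,f_t)\ge\frac c{t^2}\iint f(x)f(y)\sin^2\pi(x-y-t)\,dx\,dy\ge\frac c{2t^2}\bigl(\hat f(0)^2-|\hat f(2\pi)|^2\bigr).
\]
The last bracket is positive. Proposition \ref{lower}, applied to $f$ or to $e^f-1$, shows that both covariances are at most $-c't^{-2}$ for some $c'>0$. In particular, for every such $f$ the spectral density of $\tP_{1+f}-\E\tP_{1+f}$ lies in the Sobolev space $H^s$ exactly when $s<3/2$.

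Now let $\alpha<1$, and take $f(x)=(1-ix)^{-\alpha}$ and $h=\bar f$. Then $\hat f(\lambda)=2\pi\lambda^{\alpha-1}e^{-\lambda}/\Gamma(\alpha)$ for $\lambda>0$, and $\hat f(\lambda)=0$ for $\lambda<0$. Plancherel's theorem applied to the increments of $f$ gives Soshnikov's spectral formula \cite{Soshnikov}:
\begin{align*}
\Cov(\tS_f,\tS_{h_t})&=\frac1{2\pi}\int|\hat f(\lambda)|^2\min\Bigl(\frac{|\lambda|}{2\pi},1\Bigr)e^{i\lambda t}d\lambda\\
&=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)^2}(2-it)^{-2\alpha}+O(t^{-2}).
\end{align*}
The error term arises from replacing the minimum by $\lambda/2\pi$; it is estimated by integrating by parts twice on $[2\pi,\infty)$.

Let $\Theta_t(z,z')$ be either covariance of Corollary \ref{rates} for the pair $(zf,z'h)$. By the approximation above, $\Theta_t$ is holomorphic, and it is bounded by $Ct^{-2\alpha}$ in the unit bidisc. It vanishes when $zz'=0$, and its mixed derivative at the origin is $\Cov(\tS_f,\tS_{h_t})$. Cauchy's estimates give
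\[
\bigl|\Theta_t(z,z)-z^2\Cov(\tS_f,\tS_{h_t})\bigr|\le C|z|^3t^{-2\alpha},\qquad |z|\le1/2 .
\]
For any fixed, sufficiently small $z\ne0$, the pair $(zf,zh)$ is the required example. Corollary \ref{rates} is proved. $\blacksquare$

\section{Bounds for adjugates and block determinants}\label{sec-det}

In this section $\Pi$ has finite rank and $f,h$ are bounded, as Lemma \ref{reduce} allows.

\subsection{Commutators with the adjugate}
\begin{lemma}\label{adjugate}
In the notation of Section \ref{sec-plan}, let $W$ be an operator on $H$ and let $L=[W,T_{1+f}]$. Then
\[
\hs{[W,X_f]}\le3\theta^{-2}\hs L+\theta^{-1}|\tr R_fL| .
\]
\end{lemma}

\noindent\emph{Proof.} The statement concerns only the matrix $T=T_{1+f}$, and both sides are continuous in $T$. We may thus assume that $T$ is invertible. With $t_j$, $c$, $\gamma$ as in \eqref{split}, we have $X_f=\gamma cT^{-1}$ and $[W,X_f]=-\gamma cT^{-1}LT^{-1}$. In the singular bases, the entries of this commutator have modulus $c|L_{ij}|/(s_is_j)$, where $L_{ij}=\langle L\xi_j,\eta_i\rangle$.

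If $(i,j)\ne(1,1)$, then $s_is_j\ge s_1s_2\ge\theta^2c$. These entries contribute at most $\theta^{-2}\hs L$ to the norm.

For the remaining entry, use $\sum_jL_{jj}/s_j=\tr T^{-1}L=0$ and $\tr R_fL=\sum_jt_j^2L_{jj}/s_j$. They give
\[
-\frac{cL_{11}}{s_1^2}=\frac c{s_1}\Bigl(\tr R_fL-\frac{t_1}{m_1}L_{11}+\sum_{j\ge2}\frac{1-t_j^2}{s_j}L_{jj}\Bigr).
\]
Here $c/s_1\le1/\theta$ and $t_1/m_1\le1/\theta$. The coefficient of $L_{jj}$, $j\ge2$, is at most $\theta^{-2}(1-t_j^2)\prod_{i\ne1,j}t_i$. By \eqref{one}, applied to the indices $j\ge2$, these coefficients have $\ell_2$-norm at most $\theta^{-2}$. So the entry is at most $\theta^{-1}|\tr R_fL|+2\theta^{-2}\hs L$. $\blacksquare$

\subsection{Proof of Theorem \ref{unbounded}}
Put $\sigma=\frac12(\|f\|_\Pi^2+\|h\|_\Pi^2)$, $p=p(f,h)$ and $q=q(f,h)$. Fix Borel square roots of $f$ and $h$, and let
\[
M(z)=\begin{pmatrix}\sqrt f\,\Pi\sqrt f&z\sqrt f\,\Pi\sqrt h\\ z\sqrt h\,\Pi\sqrt f&\sqrt h\,\Pi\sqrt h\end{pmatrix},\qquad \Xi(z)=\det\nolimits_2(1+M(z)).
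\]
The function $\Xi$ is even, and $\Xi(0)=\E\tP_{1+f}\,\E\tP_{1+h}$. The operator $M(1)$ is the product of a column and a row whose product in the opposite order is $T_f+T_h$. Hence $\Xi(1)=\det_2(1+T_f+T_h)$.

We have $\hs{M(z)}^2\le2\sigma+2q|z|^2$. Carleman's inequality $|\det_2(1+M)|\le\exp(\frac12\hs M^2)$, see \cite{Simon}, gives $|\Xi(z)|\le e^{\sigma+q|z|^2}$. By Cauchy's estimates, the coefficient of $z^{2j}$ in $\Xi$ is at most $e^\sigma(eq/j)^j\le e^\sigma(eq)^j/j!$ in absolute value. Thus
\begin{equation}\label{step1}
|\Xi(1)-\Xi(0)|\le e^\sigma(e^{eq}-1).
\end{equation}

Next write $T_{1+f+h}=UK$, where $K$ is a contraction and $U$ is obtained by replacing each singular value $s$ of $T_{1+f+h}$ with $\max(s,e^{-1/2})$. This maximum is at most $e^{(s^2-1)/2}$, so
\[
\bigl|e^{-\tr(T_f+T_h)}\det U\bigr|\le\exp\bigl(\tfrac12\hs{T_f+T_h}^2\bigr)\le e^{\sigma+q}.
\]
The operator $L=U^{-1}T_{fh}$ has trace norm at most $\sqrt e\,p$. Expand $\det(K+L)$ by columns in a basis of right singular vectors of $L$, and apply Hadamard's inequality. This gives $|\det(K+L)-\det K|\le e^{\sqrt e\,p}-1$. Therefore
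\begin{equation}\label{step2}
\bigl|\E\tP_{1+f}\tP_{1+h}-\Xi(1)\bigr|\le e^{\sigma+q}\bigl(e^{\sqrt e\,p}-1\bigr).
\end{equation}
By \eqref{step1} and \eqref{step2}, the covariance is at most $e^\sigma(e^{e(p+q)}-1)$ in absolute value. By \eqref{l2}, it is also at most $e^\sigma$. The inequality of the theorem follows from \eqref{log2}, since $e/\log2<4$.

To see that $\frac12$ is optimal, let $E$ consist of $n$ pairs of points. Let $\Pi$ act on each pair as the projection onto the vector $(n^{-1/2},(1-1/n)^{1/2})$. Let $f=h$ equal $\lambda>0$ at the first point of each pair and $0$ at the second. Then $\|f\|_\Pi^2=p=\lambda^2$ and $q=\lambda^2/n$, while the covariance tends to $e^{\lambda^2}-1$ as $n\to\infty$. It remains to take $\lambda$ large. $\blacksquare$

\subsection{Proof of Proposition \ref{lower}}
Since $fh=0$, we have $\rho(f,h)=\Xi(1)/\Xi(0)$. The operator $1+M(1)$ is positive definite. Its diagonal blocks $P_f$ and $P_h$ have norm at most $1+r$. Put $K=P_f^{-1/2}\sqrt f\,\Pi\sqrt h\,P_h^{-1/2}$. Positivity gives $\|K\|<1$, and the Schur complement formula yields
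\[
\rho(f,h)=\det(1-KK^*)\le\exp\bigl(-\hs K^2\bigr)\le\exp\Bigl(-\frac{q(f,h)}{(1+r)^2}\Bigr).
\]
The second inequality of the proposition follows from Proposition \ref{compare}, because $p(f,h)=0$. $\blacksquare$

\end{document}
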